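\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[linktocpage]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informal}{Theorem \ref{thm-main}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The tradeoff between universality and learnability of symmetries from one cycle of implications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Portilheiro showed that when a family of equivariant models has unintended symmetries, universal approximation can be incompatible with identifying the symmetry group. We simplify the proof of this theorem, in its original generality of convergence spaces. Both of its conclusions, and the tradeoff itself, are read off one cycle of four implications, only one of which involves taking a limit. The cycle also shows that one hypothesis of the tradeoff is unnecessary. We additionally give a short proof of the accompanying uniqueness theorem for group convolutions, under an assumption on stabilizers which is implicit in the original proof and cannot be omitted.
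\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}
A neural network built to respect one group often respects a larger one. The extra symmetry survives passage to a limit, and so restricts what such networks can approximate. The following instance is due to Maron, Fetaya, Segol and Lipman \cite{MFSL19}.

\begin{example}
\label{ex-alt}
Let the alternating group $\Alt_4$ permute the coordinates of $\R^4$. It is transitive on ordered pairs of distinct indices, so a matrix commuting with it has the form $aI+bJ$, where $J$ is the all-ones matrix. A network composed of such matrices and a non-linearity applied coordinatewise therefore commutes with the whole symmetric group $\Sym_4$, and so does any pointwise limit of such networks. The map
$$f_*(v)=\prod_{i<j}(v_i-v_j)\cdot(1,1,1,1)$$
commutes with $\Alt_4$ but not with $\Sym_4$. It tells the two groups apart, and for that very reason these networks cannot approximate it.
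\end{example}

The main theorem of Portilheiro \cite[Theorem 3.1]{Por22} treats this phenomenon abstractly, allowing the group to be approximated along with the function. Our aim is to reduce its proof to the steps that are really needed.

\subsection{Summary of results}
An \emph{ansatz} is a set of pairs, each consisting of a model and a symmetry of that model. A \emph{symmetry non-uniqueness} is a map $H$ on symmetries such that any model paired with $\gamma$ also has the symmetry $H\gamma$. Section \ref{sec-prelim} gives the few definitions we need, and Section \ref{sec-main} proves the following.

\begin{informal}[Portilheiro; informal]
Let $H$ be a continuous symmetry non-uniqueness. Any function which can be learned together with $\gamma$ has the symmetry $H\gamma$. Under further hypotheses, including universality at $\gamma$, a function can be learned together with $\gamma$ exactly when it can be learned together with $H\gamma$.
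\end{informal}

The original proof establishes three implications separately. It makes a limit argument twice, once for each conclusion, and appeals twice to the closedness of the symmetry relation. We instead enlarge the ansatz by its image under $H$, which places all the statements on one cycle. The first conclusion is half of the cycle, and the second follows by going all the way around. There is then one limit argument and one appeal to closedness. The tradeoff comes from the same cycle, without the original requirement that $H$ preserve the ansatz (Corollary \ref{cor-tradeoff}).

The original proof is already short, and our limit argument is the one used there, so the gain is modest. It is complete in one specific sense: five hypotheses drive the proof, none can be dropped (Example \ref{ex-sharp}), and we use each exactly once for the two conclusions together.

Section \ref{sec-gcnn} is independent of the main proof. It concerns the uniqueness theorem for group convolutions \cite[Theorem 4.12]{Por22}, whose original proof uses Haar measure, a disintegration, the Radon--Nikodym theorem and an appendix on null sets. We replace these by testing one indicator kernel on one indicator function. We also make explicit a hypothesis missing from the printed statement.

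\subsection{Related work}

\subsubsection{Learning symmetries}
The framework, the terminology and the statement of Theorem \ref{thm-main} all come from \cite{Por22}, which contains the only earlier proof we know. The fact behind both proofs, that continuous maps preserve adherent points, is textbook topology; we prove the instance we need. For convergence spaces described by nets, see O'Brien, Troitsky and van der Walt \cite{OTW21}.

\subsubsection{Equivariant neural networks}
For finite groups, the idea of Section \ref{sec-gcnn} is well known: equivariant matrices see only the orbits of a group on pairs, and hence only its $2$-closure in the sense of Wielandt \cite{Wie69}. Ravanbakhsh, Schneider and P\'oczos \cite{RSP17} use free actions to construct layers with no unintended symmetry, and \cite{MFSL19} uses orbits on pairs to obstruct universality. More recently, Goel et al.\ \cite{GLLJH26} design architectures around $2$-closures, while Hume, Bamberger and Bronstein \cite{HBB26} study unintended symmetries systematically under the name \emph{symmetry slippage}.

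\section{Preliminaries}
\label{sec-prelim}

\subsection{Convergence}
A \emph{net} in a set is a family $(z_i)$ of its points indexed by a directed set. A \emph{convergence space} is a set with a relation $z_i\to z$ between nets and points. The relation is normally required to satisfy three axioms \cite{OTW21}, but the proof of Theorem \ref{thm-main} uses none of them. In a product of two convergence spaces, a net converges when both of its coordinates do. A map $H$ is \emph{continuous at $z$} if $Hz_i\to Hz$ whenever $z_i\to z$.

\begin{definition}
The \emph{adherence} $\overline{S}$ of a subset $S$ of a convergence space is the set of limits of nets in $S$. The set $S$ is \emph{closed} if $\overline{S}=S$.
\end{definition}

Clearly $S\subseteq S'$ implies $\overline{S}\subseteq\overline{S'}$. Unlike a topological closure, an adherence may fail to be closed.

\subsection{Symmetric pairs}
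We work with convergence spaces $F$ of objects and $\Gamma$ of symmetries, and with sets $A\subseteq R\subseteq F\times\Gamma$. We read $(f,\gamma)\in R$ as ``$f$ is symmetric under $\gamma$,'' and $A$ is the ansatz. The pairs in $\overline{A}$ are called \emph{learnable}, as is any $f$ occurring in such a pair. For a map $H:\Gamma\to\Gamma$ we write
$$A^H=\{(f,H\delta):(f,\delta)\in A\}.$$

\section{The learnability tradeoff}
\label{sec-main}
We first state and prove the theorem. We then deduce the tradeoff, and close with examples concerning the hypotheses.

\begin{theorem}[{\cite[Theorem 3.1]{Por22}}]
\label{thm-main}
Let $F,\Gamma$ be convergence spaces, and let $A\subseteq R\subseteq F\times\Gamma$ with $R$ closed. Let $H:\Gamma\to\Gamma$ be continuous at $\gamma$ and satisfy $A^H\subseteq R$. Then for every $f\in F$,
\begin{equation}
\label{eq-one}
(f,\gamma)\in\overline{A}\ \Longrightarrow\ (f,H\gamma)\in R.
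\end{equation}
Assume in addition that
\begin{enumerate}[label=(\alph*)]
\item $A^H\subseteq A$,
\item $(f,H\gamma)\in R$ implies $(f,\gamma)\in R$, for every $f\in F$,
\item $(f,\gamma)\in R$ implies $(f,\gamma)\in\overline{A}$, for every learnable $f$.
\end{enumerate}
Then for every $f\in F$,
\begin{equation}
\label{eq-two}
(f,\gamma)\in\overline{A}\ \Longleftrightarrow\ (f,H\gamma)\in\overline{A}.
\end{equation}
\end{theorem}

\begin{proof}
Both claims are vacuous unless $f$ is learnable. Put $B=A\cup A^H$ and consider
\begin{equation}
\label{eq-cycle}
\begin{array}{ccc}
(f,\gamma)\in\overline{A} & \Longrightarrow & (f,H\gamma)\in\overline{B}\\[6pt]
{\scriptstyle\text{(c)}}\,\big\Uparrow & & \big\Downarrow\\[2pt]
(f,\gamma)\in R & \overset{\text{(b)}}{\Longleftarrow} & (f,H\gamma)\in R.
\end{array}
\end{equation}
The top arrow holds because a net $(f_i,\gamma_i)$ in $A$ converging to $(f,\gamma)$ gives, by continuity, a net $(f_i,H\gamma_i)$ in $B$ converging to $(f,H\gamma)$. The right arrow holds because $\overline{B}\subseteq\overline{R}=R$. This proves (\ref{eq-one}). Hypotheses (b) and (c) close the cycle, so its top corners are equivalent, and (a) says $B=A$. This proves (\ref{eq-two}).
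\end{proof}

The auxiliary set $B$ is what lets one limit argument serve both conclusions. In a topological space one could instead obtain the forward half of (\ref{eq-two}) by applying (\ref{eq-one}) with $\overline{A}$ in place of $R$. That shortcut is unavailable here, as $\overline{A}$ need not be closed.

When symmetries are groups, (b) holds as soon as $H\gamma$ contains $\gamma$, and (c) expresses universality of the ansatz at $\gamma$. Hypothesis (a) served only to rename $B$. It is therefore irrelevant to the bottom corners of (\ref{eq-cycle}), which are the subject of the tradeoff.

\begin{corollary}[Learnability tradeoff]
\label{cor-tradeoff}
Assume the hypotheses of (\ref{eq-one}), together with (b). Then at most one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item the pair $(f,\gamma)$ is learnable for every learnable $f$ symmetric under $\gamma$,
\item some learnable $f$ is symmetric under exactly one of $\gamma$ and $H\gamma$.
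\end{enumerate}
\end{corollary}
\begin{proof}
Statement (i) is (c). It closes the cycle (\ref{eq-cycle}), so the bottom corners are equivalent for every learnable $f$, contrary to (ii).
\end{proof}

This is \cite[Corollary 3.3]{Por22} without hypothesis (a). The closely related point that non-learnability can be deduced without $H\gamma$ occurring in the ansatz is already made in \cite[Corollary 3.2 and Example 4.5]{Por22}.

\begin{example}
Let $F$ be the continuous maps $\R^4\to\R^4$ with pointwise convergence, and $\Gamma$ the discrete space of subgroups of $\Sym_4$. The set $R$ of equivariant pairs is closed, since a convergent net in $\Gamma$ is eventually constant and the equations $f(gv)=gf(v)$ pass to pointwise limits. Let $A$ pair every $f\in F$ with the trivial group, and pair the networks of Example \ref{ex-alt} (with continuous non-linearities) with $\gamma=\Alt_4$. Let $H$ send $\Alt_4$ to $\Sym_4$ and fix all other subgroups. Then (a) fails, but Corollary \ref{cor-tradeoff} applies. The map $f_*$ witnesses (ii), so the ansatz is not universal at $\Alt_4$.
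\end{example}

Besides the standing inclusions $A,A^H\subseteq R$, the proof of Theorem \ref{thm-main} uses five hypotheses, once each: continuity, closedness, (a), (b) and (c). No proof can do without any of them.

\begin{example}
\label{ex-sharp}
Let $F$ be a single point, $\Gamma=\R$ and $\gamma=0$, and regard $A$ and $R$ as subsets of $\R$. In each row below, all hypotheses of Theorem \ref{thm-main} hold except the one named. In each, exactly one of $0$ and $H(0)$ lies in $\overline{A}$, so (\ref{eq-two}) fails.
\begin{center}
\begin{tabular}{llll}
Hypothesis dropped & $A$ & $R$ & $H(\delta)$\\
\hline
continuity at $\gamma$ & $(0,1]$ & $\R$ & $2$ if $\delta=0$, and $\delta$ otherwise\\
closedness of $R$ & $(1,\infty)$ & $(1,\infty)$ & $\max(\delta,1)$\\
(a) & $\{0\}$ & $\R$ & $1$\\
(b) & $\{1\}$ & $\{1\}$ & $1$\\
(c) & $\{1\}$ & $\R$ & $1$
\end{tabular}
\end{center}
\end{example}

\section{Symmetry non-uniqueness in group convolutions}
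\label{sec-gcnn}
The tradeoff has content only when the models have unintended symmetries. We now ask when convolutional layers have none. We first show that any symmetry of all such layers preserves orbits on pairs, and then deduce uniqueness.

Let $X,Y$ be second countable Hausdorff spaces, with $\sigma$-finite Borel measures $\mu,\nu$ that are positive on non-empty open sets. Let a compact Hausdorff group $G$ act continuously on both spaces, let a group $T$ act on both by homeomorphisms, and suppose that $G$ and $T$ preserve $\mu$. Both groups act diagonally on $X\times Y$. We consider integral operators $L:L^1(X,\mu)\to L^\infty(Y,\nu)$,
$$(Lf)(y)=\int k(x,y)f(x)\,\mu(dx).$$
Such an operator is \emph{equivariant under $t$} if $(Lf)\circ t=L(f\circ t)$ for all $f$, where $Lf$ is the function given by the integral. What follows is valid whether this equality is required everywhere or $\nu$-almost everywhere.

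We use one standard fact: the orbit space of a continuous action of a compact Hausdorff group on a Hausdorff space is Hausdorff \cite[Chapter I, Theorem 3.1]{Bre72}. In other words, distinct orbits lie in disjoint invariant open sets.

\begin{lemma}
\label{lem-orbits}
If every $G$-equivariant integral operator is $T$-equivariant, then $tz\in Gz$ for all $t\in T$ and $z\in X\times Y$.
\end{lemma}
\begin{proof}
Suppose $tz\notin Gz$, and take disjoint $G$-invariant open sets $U\ni z$ and $V\ni tz$. Let $L$ have kernel $\one_U$, which is product-measurable by second countability. Then $|Lf|\le\|f\|_1$, and $L$ is $G$-equivariant because $U$ and $\mu$ are $G$-invariant.

The open set $U\cap t^{-1}V$ contains $z$, so it contains a non-empty open box $P\times Q$. Choose a Borel set $E\subseteq P$ with $0<\mu(E)<\infty$, and let $f=\one_{tE}$, which is integrable since $\mu(tE)=\mu(E)$. For $y\in Q$ we have $E\times\{y\}\subseteq U$ and $tE\times\{ty\}\subseteq V$, so
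$$L(f\circ t)(y)=\mu(E)>0=(Lf)(ty).$$
As $\nu(Q)>0$, the operator $L$ is not equivariant under $t$.
\end{proof}

The remaining step is the classical argument that a permutation group with a regular orbit is $2$-closed \cite{Wie69}.

\begin{theorem}
\label{thm-gcnn}
Suppose some $x_0\in X$ and some $y_0\in Y$ have trivial stabilizers in $G$. Then the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item every $G$-equivariant integral operator is $T$-equivariant,
\item there is a homomorphism $t\mapsto c_t$ from $T$ to $G$ such that $t$ acts as $c_t$ on both $X$ and $Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). Assume (i) and fix $t\in T$. Lemma \ref{lem-orbits} gives $c_t\in G$ with $t(x_0,y_0)=c_t(x_0,y_0)$. For any $y\in Y$ it also gives $g\in G$ with $t(x_0,y)=g(x_0,y)$. Then $gx_0=c_tx_0$, so $g=c_t$ and $ty=c_ty$. Exchanging the roles of $X$ and $Y$ gives $tx=c_tx$ for all $x\in X$. Finally $c_{st}x_0=stx_0=c_sc_tx_0$, so $c_{st}=c_sc_t$.
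\end{proof}

The statement of \cite[Theorem 4.12]{Por22} has no hypothesis on stabilizers, and in that form it is false. Take $X=Y=\{1,2,3,4\}$ with counting measure, $G=\Alt_4$ and $T=\Sym_4$. By Example \ref{ex-alt}, (i) holds, while (ii) fails for a transposition. However, the proof given there identifies $X$ with $G\times X/G$ and $Y$ with $G\times Y/G$, which makes \emph{every} stabilizer trivial. Theorem \ref{thm-gcnn} thus covers all the cases that proof addresses, and it does not need the assumption made there that the orbit spaces are regular.

\section{Future work}
In applications of Theorem \ref{thm-main}, the work lies in finding $H$ and checking its continuity. For group convolutions, Lemma \ref{lem-orbits} suggests a candidate: send $G$ to the group of all pairs of homeomorphisms which preserve $\mu$ and each $G$-orbit on $X\times Y$. It would be useful to know at which compact groups this map is continuous, for the notions of convergence of groups considered in \cite{Por22}.

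\end{document}
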